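# A sublinear parallel algorithm to compute bisimulation on sparse transition systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens, Groote, van den Haak, Hijma and Wijs compute strong bisimilarity for $n$ states and $m$ transitions in $O(n+|Act|)$ time on $\max(n,m)$ processors. Let $N=n+m$ and $d=\lceil N/n\rceil$. For every fixed $0<\varepsilon\le 1$, we give a deterministic algorithm for the arbitrary CRCW PRAM with running time
$$O\Big(n\cdot\min\Big\{1,\frac{\log(d\log n)}{\log n}\Big\}+\log^2|Act|\Big)$$
on $O(\min\{N,\,n^\varepsilon+d\log N\})$ processors, using $O(m+n^{1+\varepsilon})$ space. The time is $o(n)$ whenever $m\le n^{1+o(1)}$. For polylogarithmic average degree it is $O(n\log\log n/\log n)$, on $O(n^\varepsilon)$ processors. For systems of any density, we also obtain time $O(n+\log^2|Act|)$ with $O(N\log N)$ work and linear space.

## 1 Introduction

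Strong bisimilarity is a basic behavioural equivalence on Kripke structures and labelled transition systems (LTSs), and computing it is a routine step in verification. For $n$ states and $m$ transitions, the partition refinement algorithm of Kanellakis and Smolka [12] takes $O(nm)$ time. Paige and Tarjan [20] reduced this to $O(m\log n)$.

The problem is P-complete [1], so polylogarithmic time on polynomially many processors is not expected. The best previous bound that we know of is due to Martens, Groote, van den Haak, Hijma and Wijs [16, 17]. Their algorithm takes $O(n+|Act|)$ time on $\max(n,m)$ processors, where $Act$ is the set of action labels. With one label, its work matches that of Kanellakis and Smolka. Groote, Martens and de Vink [8] later proved that parallel partition refinement needs $\Omega(n)$ steps, even when $m=O(n)$.

In this work we get below that barrier on all sufficiently sparse LTSs, including nondeterministic ones, and we reduce the work at every density. Write $N=n+m$ and $d=\lceil N/n\rceil$. We give two deterministic algorithms.

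- The first takes $O(n+\log^2N+(N\log N)/P)$ time on any number $P\le N$ of processors, in linear space (Theorem 1). For $m\le n^{O(1)}$, linear time therefore needs only $O(d\log n)$ processors.
- The second takes $O(n/k+(k\log N)^{O(1)})$ time on $(dk\log N)^{O(k)}2^{O(\sqrt{\log N})}$ processors, for every $k\ge1$ (Theorem 2).

Together they give the bound in the abstract (Theorem 3). With polynomially many processors, our time bound is $o(n)$ only for $m\le n^{1+o(1)}$.

The second algorithm uses the fact that in a long refinement process, most rounds move only a few states. These states lie close to states that moved shortly before. As a result, many consecutive rounds have a short joint description. We try all short descriptions at once and verify each in constant time.

Section 2 fixes the model and the problem. Sections 3 and 4 present the two algorithms, each with its correctness proof and complexity analysis. Section 5 covers related work and the origin of the techniques, and Section 6 concludes.

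## 2 Preliminaries

### 2.1 The PRAM Model

We use the concurrent-read concurrent-write parallel random access machine (CRCW PRAM) with the *arbitrary* rule: of several simultaneous writes to a cell, one succeeds. There are $P$ processors. Words have $O(\log(N+P))$ bits, and arithmetic, including multiplication and division, takes constant time. *Work* is time multiplied by the number of processors. Logarithms are binary. In an *election*, candidates write their indices to a common cell and then read the winner.

**Fact 1.** The following hold with $P$ processors.

- **(a)** Prefix sums and segmented minima of $r$ numbers take $O(\log(2r)+r/P)$ time [10]. Hence $r$ jobs of $w_1,\dots,w_r$ independent operations take $O(\log(2r)+(r+\sum w_i)/P)$ time, as each processor can locate its share by binary search.
- **(b)** Sorting $r$ keys takes $O(\log(2r)+r\log(2r)/P)$ time [4]. Two sorted lists of total length $r$ can be merged with $O(r)$ operations in $O(\log(2r))$ parallel steps [10].
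- **(c)** The first 1 among $P$ bits can be found in constant time [7].
- **(d)** Non-empty strings of total length $r$ can be grouped by equality in $O(\log^2(2r)+r\log(2r)/P)$ time.
- **(e)** If $r$ items have addresses of scratch cells as keys, they can be grouped by key in $O(\sqrt r+r/P)$ time.

For (d), repeatedly cut the strings into pairs of symbols and replace the pairs by their ranks. A string that reaches length one is identified by its symbol and its original length. The remaining total length decreases geometrically. For (e), elect one item per key and use its index as the new key. Then radix sort in base $\lceil\sqrt r\rceil$, with a table of counts for each of $\min(P,\lceil\sqrt r\rceil)$ processors. All these operations use linear space.

We also need a weak form of Ragde's compaction [21].

**Lemma 1.** Suppose each processor holds a list of at most $L$ items, with an unknown total of $r$ items. The lists can be concatenated in $O(L+\log(r+2))$ time.

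*Proof.* Let $\beta=\lceil P^{1/3}\rceil$ and simulate $\beta^3\le8P$ processors. View them as the leaves of a $\beta$-ary tree of depth three. Mark the leaves with non-empty lists and their ancestors. If the root is unmarked, we are done. Otherwise we build an array of the marked nodes at each depth, starting at the root.

If the current array has more than $\beta$ entries, then $\log P=O(\log r)$, and prefix sums over all processors finish the task. Otherwise its nodes have at most $\beta^2$ children, and we give $\beta$ processors to each child. By Fact 1(c), each node finds its first marked child and each marked child finds its next marked sibling. This links the marked nodes of the next depth into a list of length at most $r$. Pointer jumping numbers that list in $O(\log(r+2))$ time.

At depth three, prefix sums over the at most $r$ non-empty lists tell each processor where to copy its items. ∎

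### 2.2 Strong Bisimulation

An LTS $(S,Act,\to)$ has a finite set $S$ of states and a transition relation ${\to}\subseteq S\times Act\times S$. States and labels are numbered consecutively, and transitions are listed without repetition. We assume $n\ge4$ and $1\le|Act|\le m$. For $X\subseteq S$, let $e(X)$ be the number of transitions with target in $X$.

A state *reaches* $X$ with $a$ if it has an $a$-transition into $X$. A partition of $S$ into *blocks* is *stable under* $X$ if states in a common block reach $X$ with the same labels. It is *stable* if it is stable under each of its blocks. We solve the bisimulation coarsest refinement problem (BCRP).

**Input:** An LTS and a partition $\pi_0$ of $S$.

**Output:** The coarsest stable refinement of $\pi_0$.

The output blocks are the classes of strong bisimilarity relative to $\pi_0$ [12, 20]. The case $|Act|=1$ is the relational coarsest partition problem.

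When a block is split, one largest part is its *heir*. The other parts are *new blocks*, and their states are said to *move*. A move at least halves the block of a state, so each state moves at most $\log n$ times.

Call a family of non-empty subsets of $S$ *halving* if, whenever two distinct members intersect, one is contained in the other and has at most half its size. The new blocks of any sequence of refinements form a halving family.

**Lemma 2.** If $\mathcal F$ is halving, then $\sum_{X\in\mathcal F}|X|^{3/4}=O(n)$ and $\sum_{X\in\mathcal F}(|X|+e(X))=O(N\log n)$.

*Proof.* The members with size in $[2^i,2^{i+1})$ are pairwise disjoint. They contribute $O(n2^{-i/4})$ to the first sum and at most $N$ to the second. ∎

## 3 Linear Time with Paige–Tarjan Work

### 3.1 A Sequential Algorithm

Algorithm 1 is the Paige–Tarjan algorithm, with labels handled by mark vectors as in [16]. It maintains a partition $\pi$ and a coarser partition $\rho$.

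```
Algorithm 1
1  π := π₀ refined by the sets of outgoing labels;  ρ := {S}
2  while π ≠ ρ do
3      choose C ∈ ρ and X ∈ π with X ⊂ C and |X| ≤ |C|/2
4      replace C in ρ by X and C \ X
5      compute the marks
6      split each block of π into classes of equal mark vectors
```

The block $X$ is the *splitter*. A state has one mark for each of its outgoing labels $a$, in the order of the labels. The mark is

- 0 if the state does not reach $X$ with $a$;
- 1 if it reaches both $X$ and $C\setminus X$ with $a$;
- 2 if it reaches $X$ but not $C\setminus X$ with $a$.

A state with a non-zero mark is *touched*. All states in a block $B$ of $\pi$ have the same outgoing labels. We write $\ell(B)$ for their number.

### 3.2 The PRAM Algorithm

There can be $n-1$ iterations, so we cannot afford a prefix sum over all processors or all touched states in each of them. We keep the overhead of an iteration sublinear in the sizes of the splitter and the new blocks, and then apply Lemma 2.

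#### 3.2.1 Data structures

The common memory holds the following.

1. An array of the states in which every block of $\pi$ is an interval. Each state knows its position and its block.
2. For each block of $\rho$, a list of the blocks of $\pi$ inside it. Lists with at least two entries are kept on a stack. Line 3 takes the smaller of the first two entries of such a list.
3. The incoming transitions of every state.
4. A *counter* for each triple $(s,a,C)$ such that $s$ reaches $C\in\rho$ with $a$. It holds the number of $a$-transitions from $s$ into $C$.
5. The mark vectors, which are zero between iterations.

Every transition points to its counter and knows the position of its label in the mark vector of its source. By Fact 1, line 1 and these structures take $O(\log^2N+(N\log N)/P)$ time.

#### 3.2.2 Marking states

**Lemma 3.** The counters and marks of an iteration can be computed in $O(|X|^{3/4}+(|X|+e(X))/P)$ time.

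*Proof.* Copy $X$ and number its incoming transitions, target by target. Allocate a zeroed cell for each of them. Those that share a counter $(s,a,C)$ elect one transition, whose cell becomes the counter $(s,a,X)$.

To compute these new counters, let $g=\lceil|X|^{1/3}\rceil$. Cut the numbered sequence into at most $2g$ batches, each with at most $g^2$ targets and at most $\lceil m/g\rceil$ transitions. Process the batches one at a time.

Arrange the targets of a batch in a $g\times g$ grid. Another election within the batch assigns $g$ scratch cells to each counter that occurs, one per row. This needs at most $m+g$ cells. Every transition clears the cell for its counter and its target's row.

Now visit the columns in turn, and let each transition into the current column increment its cell. There is no conflict, because a counter and a target determine a transition. Next visit the rows in turn. For every used cell of the current row, one elected transition adds its value to the new counter.

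In total there are $O(g^2)$ passes. Each has overhead $O(\log(2g))$ by Fact 1(a), and each transition takes part in $O(1)$ passes. Since $g^2\log(2g)=O(|X|^{3/4})$, this is within the bound.

Finally, the transition elected for each new counter subtracts it from the old counter, writes the mark and flags its source as touched. The transitions into $X$ are redirected to their new counters. ∎

#### 3.2.3 Performing splits

**Lemma 4.** Let $Y$ range over the new blocks of an iteration, and let $B_Y$ be the block from which $Y$ is split. Line 6 takes time
$$O\Big(|X|^{3/4}+\sum_Y|Y|^{3/4}+\frac1P\Big(|X|+e(X)+\sum_Y\ell(B_Y)\,|Y|\log\frac{|B_Y|}{|Y|}\Big)\Big).$$

*Proof.* A *cut* is a pair of adjacent positions in one block whose states have different mark vectors. A block splits exactly when it contains a cut.

Each transition into $X$ compares its mark with the corresponding marks of the neighbours of its source within the block. This finds every cut, since one of two different marks is non-zero. Flag the cuts and elect one discoverer for each. Collect them by Lemma 1 and group them by block using Fact 1(e). Every cut involves a state that moves, so there are at most $2\sum_Y|Y|$ cuts. These steps are thus within the bound.

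We treat the blocks with cuts one at a time. Let $B$ be such a block, with $\mu$ moving states and $u$ touched states. Its cuts divide it into $r\le2\mu+1$ *runs*, whose first positions we know.

*Lengths of runs.* Each run of touched states searches for its end by inspecting the next $1,2,4,\dots$ positions. If it proves longer than $r$, it instead takes the nearest cut to its right among all cuts of $B$, or the end of $B$. The number of operations is linear in the length of the run. By Fact 1(a), the total time is $O(\log^2(2r)+(u+r)/P)$.

*Classes of runs.* Merge sort the first states of the runs by their mark vectors, removing duplicates after each merge. A removed state points to its surviving copy. Following these pointers level by level, in reverse order, identifies the class of every run.

Suppose a class $Y$ consists of $r_Y$ runs. At level $i$ it occurs in at most $\min(r_Y,\lceil r/2^i\rceil)$ lists. Over all levels it contributes $O(r_Y\log(2r/r_Y))$ to the list lengths, and hence to the number of comparisons. For the heir this is $O(r)=O(\mu)$. For a new block, we use that $x\log(4|B|/x)$ is increasing on $(0,|B|]$ to get
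$$r_Y\log\frac{2r}{r_Y}\le|Y|\log\frac{4|B|}{|Y|}\le3|Y|\log\frac{|B|}{|Y|}.$$

The sort has $O(\log^2(2r))$ parallel steps, each scheduled by prefix sums. A set of $q$ vector comparisons takes $O(1+q\ell(B)/P)$ time. Indeed, if $q<P$, each comparison gets $\lfloor P/q\rfloor$ processors, which scan segments and find the first difference by Fact 1(c). So the sort takes time
$$O\Big(\log^3(2r)+\frac{\ell(B)}P\sum_{\text{new }Y\subset B}|Y|\log\frac{|B|}{|Y|}\Big).$$

*Moving states.* Group the runs by class with Fact 1(e) and add their lengths. The size of the untouched class follows by subtraction. Choose the heir and list the other states by class. For touched classes this uses Fact 1(a). If the untouched class moves, then $|B|\le2u$, and we list it by scanning $B$ and applying Lemma 1.

Move the listed states to the last $\mu$ positions of $B$. Prefix sums match the heir's states in those positions with the vacated positions. This takes $O(\log(2\mu)+\mu/P)$ time. The records of the new blocks are created sequentially, in constant time each.

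The values $u$ sum to at most $e(X)$. The overhead for $B$ is $O(\mu^{3/4})$ plus a constant per new block, and $\mu^{3/4}\le\sum_{\text{new }Y\subset B}|Y|^{3/4}$. A last pass over the transitions into $X$ clears the marks and flags. ∎

### 3.3 Correctness

**Lemma 5.** Algorithm 1 solves BCRP.

*Proof.* There are two invariants: bisimilar states share a block of $\pi$, and $\pi$ is stable under every block of $\rho$. Both hold after line 1.

The sets $X$ and $C\setminus X$ are unions of bisimilarity classes, so bisimilar states receive equal marks. A non-zero mark determines whether $X$ and $C\setminus X$ are reached. With mark 0, a state reaches $C\setminus X$ exactly when it reaches $C$, and this is constant on its block. Thus both invariants are preserved.

Each iteration adds a block to $\rho$, so the loop terminates. At that point $\pi=\rho$, and $\pi$ is stable. ∎

### 3.4 Complexity analysis

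**Theorem 1.** For every $1\le P\le N$, BCRP can be solved deterministically in $O(n+\log^2N+(N\log N)/P)$ time and $O(N)$ space on an arbitrary CRCW PRAM with $P$ processors.

*Proof.* A splitter becomes a block of $\rho$, so the splitters form a halving family. So do the new blocks. By Lemma 2, all terms in Lemmas 3 and 4 except the one with $\ell(B_Y)$ sum to $O(n+(N\log n)/P)$.

For that term, charge $\ell(B_Y)\log(|B_Y|/|Y|)$ to every state of $Y$. For a fixed state, $\ell(B_Y)$ is at most its out-degree, and the logarithms sum to at most $\log n$. The total charge is at most $m\log n$.

Only the counter cells of Lemma 3 accumulate in memory. Whenever more than $m$ have been allocated since the last compaction, each counter still in use elects one of its transitions. It then moves to that transition's index in a spare array. This happens $O(\log n)$ times and takes $O(1+m/P)$ time each. ∎

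Taking $P=\lceil N\log N/(n+\log^2N)\rceil$ gives $O(N\log N)$ work. Since $m\le n^2|Act|$, the time is then $O(n+\log^2|Act|)$.

## 4 Sublinear Time

### 4.1 A Sequential Algorithm

We now start from plain iterated refinement. *Round* $t+1$ turns $\pi_t$ into $\pi_{t+1}$. Two states of a block stay together exactly when they reach the same blocks of $\pi_t$ with the same labels. Bisimilar states are never separated, so $\pi_t$ solves BCRP as soon as $\pi_{t+1}=\pi_t$.

Among the largest parts of a block, we take the one containing the least state as heir. The moves of each round then depend only on the input.

For $b<t$, let $M(b,t)$ be the set of states that move in rounds $b+1,\dots,t$. It is a union of blocks of $\pi_t$. The set of these blocks is the *summary* $\sigma(b,t)$. The other blocks of $\pi_t$ are the sets $B\setminus M(b,t)$ for $B\in\pi_b$. We store a summary as the sorted list of its states, each paired with the least state of its block.

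Given $b<t$, a state is *touched* if it has a transition into $M(b,t)$. Define
$$\begin{aligned}\Delta(s)={}&\{(a,Y): Y\in\sigma(b,t),\ s\text{ reaches }Y\text{ with }a\}\\ &\cup\{(a,B): B\in\pi_b,\ s\text{ reaches }B\text{ but not }B\setminus M(b,t)\text{ with }a\}.\end{aligned}$$

**Lemma 6.** Two states in a block of $\pi_t$ stay together in round $t+1$ if and only if their sets $\Delta$ are equal. Moreover, $\Delta(s)$ is empty if and only if $s$ is untouched.

*Proof.* As $\pi_t$ refines $\pi_{b+1}$, the two states reach the same blocks of $\pi_b$ with the same labels. Given this common information, $\Delta(s)$ determines which blocks of $\pi_t$ are reached with which labels, and conversely. The second claim follows from the definition. ∎

### 4.2 The PRAM Algorithm

Fix an integer $k\ge1$ and set
$$h=k\lceil\log N\rceil,\qquad K=h^3,\qquad G=3dK^2,\qquad D=G^2,\qquad\lambda=\lceil\log D\rceil.$$
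Note that $\lambda=O(h)$. We use $P=D^{ck}2^{c\lceil h^{1/3}\rceil}$ processors, for a sufficiently large absolute constant $c$. A *team* is a group of $D^{O(1)}2^{O(h^{1/3})}$ processors with its own workspace. The hidden exponents below do not depend on $c$.

#### 4.2.1 Data structures

The full partition is stored only at certain rounds $b$. A block of $\pi_b$ is *small* if it has at most $G$ states, and *large* otherwise. The *unit* of a state is its block if that block is small, and the state alone otherwise. A state is *heavy* if it has more than $D$ outgoing transitions.

A *hop* is one of the following instructions:

- go to the source of the $j$-th incoming transition of the current state, where $j\le dK$;
- go to the $j$-th state of the current unit, where $j\le G$.

There are at most $D$ hops. A walk along hops is *valid* if every hop exists and no state on it is heavy.

*Checkpoint* $b$ consists of the following.

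1. The state array and the counters of Section 3.2.1, both for the partition $\pi_b$. The array orders the states of each unit.
2. The *walk table*. For every state and every string of at most $5k$ hops, it holds the end of the walk, or $\bot$ if the walk is not valid.

**Definition 1.** A pair $(b,t)$ with $b<t$ is *tame* if

- **(T1)** $|M(b,t)|\le K$;
- **(T2)** every state of $M(b,t)$ has at most $dK$ incoming transitions;
- **(T3)** no unit of checkpoint $b$ that meets $M(b,t)$ contains a heavy state.

If $(b,t)$ is tame and $b<t'<t$, then $(b,t')$ is tame.

**Lemma 7.** Let $(b,t)$ be tame. If $B\in\pi_b$ is large, the states of $B\setminus M(b,t)$ that move in round $t+1$ are exactly the touched ones. If any state outside $M(b,t)$ moves in round $t+1$, its unit contains a touched state.

*Proof.* At most $dK^2$ states are touched. For large $B$, the block $B\setminus M(b,t)$ has more than $G-K-dK^2\ge dK^2$ untouched states. By Lemma 6 they form the heir. This proves both claims for large blocks. For small $B$, Lemma 6 shows that $B\setminus M(b,t)$ splits only if it contains a touched state. ∎

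#### 4.2.2 The algorithm

Algorithm 2 keeps a checkpoint $b$ and the summary $\sigma(b,t)$. It has three operations.

- A **slow step** builds checkpoint $t$ and $\sigma(t,t+1)$.
- A **fast step** applies to a tame pair. It decides whether $(b,t+1)$ is tame and, if so, computes $\sigma(b,t+1)$.
- A **jump** applies to a tame pair. It finds some $t^*\ge t$ with $(b,t^*)$ tame, together with $\sigma(b,t^*)$.

```
Algorithm 2
 1  build checkpoint 0 and σ(0,1);  b := 0;  t := 1
 2  while σ(b,t) ≠ ∅ do
 3      if (b,t) is tame then
 4          loop
 5              jump;  t := t*
 6              fast step;  if (b,t+1) is not tame then leave the loop
 7              if σ(b,t+1) = σ(b,t) then return π_t
 8              t := t+1
 9      slow step;  b := t;  t := t+1
10  return π_b
```

#### 4.2.3 Slow steps

**Lemma 8.** Line 1 and the first $z$ slow steps together take $O((z+1)h^2+nD^{O(k)}/P)$ time.

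*Proof.* For line 1, sort the transitions and group the states by their initial block and the pairs of a label and a block that they reach. Fill the walk table by following each walk separately. This is within the bound.

Consider a slow step, and let $M=M(b,t)$. Sort the transitions into $M$ by counter and by target block in $\sigma(b,t)$. A state reaches $B$ but not $B\setminus M$ with $a$ exactly when these transitions exhaust its counter for $(a,B)$. We thus obtain all non-empty sets $\Delta(s)$ as sorted strings, of total length at most $2e(M)$. We also obtain the counters for $\pi_t$. Move the blocks of $\sigma(b,t)$ to intervals of their own, as in Lemma 4 but for all blocks at once. Unsplit blocks keep their order.

Next, group the touched states by their block in $\pi_t$ and by $\Delta$, using Fact 1(d). In each block with a touched state, compute the size of the untouched class by subtraction. If that class is strictly largest, it is the heir. Otherwise at least half of the block is touched, and we can afford to list the whole block. By Lemma 6, this gives $\sigma(t,t+1)$.

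So far the time is $O(\log^2N+(|M|+e(M))\log N/P)$. Different slow steps cover disjoint intervals of rounds, so the quantities $|M|+e(M)$ sum to at most $N\log n$. Also $N\log^2N\le nD$.

It remains to update the walk table. Let $Z$ be the union of the small blocks of $\pi_t$ that are not blocks of $\pi_b$. Hops from states outside $Z$ are unchanged. Hence an entry changes only if some valid initial part of its new walk, possibly empty, ends in $Z$.

A hop into a non-heavy state can be reversed in at most $D+G$ ways, along an outgoing transition or within the unit. Enumerate all triples consisting of a state of $Z$, at most $5k$ reverse hops, and at most $5k$ forward hops. For each triple, one processor finds the starting state and recomputes the entry in $O(k)$ time. This takes $O(k+|Z|D^{O(k)}/P)$ time.

At most $2n$ different sets ever occur as blocks, and each contributes to $Z$ at most once. So the sizes of the sets $Z$ sum to at most $2nG$. ∎

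#### 4.2.4 Fast steps

Using concurrent writes, a team evaluates in constant time any fixed formula whose quantifiers range over arrays of length $D^{O(1)}$. It can also count up to $K$, by a known method (cf. [6, 21]).

**Lemma 9.** After $h^{O(1)}$ preprocessing time, a team can decide in constant time whether an array of $R=D^{O(1)}$ bits has at most $K$ ones. If so, it can count them and list their positions.

*Proof.* Suppose there are at most $K$ ones. The product of the pairwise distances between their positions has at most $K^2\log R=h^{O(1)}$ prime divisors. So the positions are distinct modulo some $q\le h^{O(1)}$.

Test all moduli up to this bound in parallel. If none works, there are more than $K$ ones. Otherwise elect a modulus $q$ and store the positions by residue in an array of length $q$. Counting the entries, and counting for each entry the smaller ones, now amounts to adding $q$ bits.

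Add them in a tree of fan-in $\lceil h^{1/4}\rceil$, which has constant depth. A node has $O(h^{1/4}\log h)=O(h^{1/3})$ input bits. Its possible inputs and their sums are tabulated in advance, and the actual input is compared with all of them in parallel. ∎

**Lemma 10.** A team can perform a fast step in constant time, writing only to its own workspace.

*Proof.* Let $M=M(b,t)$. Place the transitions into $M$ in an array of $K\cdot dK$ cells. At most $K$ of them share a counter, so Lemma 9 decides which counters they exhaust. This gives the elements of all sets $\Delta(s)$, at most two per transition.

Form an array $V$ containing $M$ and the units of all touched states, and blank repeated entries. It has length $D^{O(1)}$. For two states of $V$, a fixed formula decides whether they share a block of $\pi_t$ and have equal $\Delta$.

Consider a block of $\pi_t$ with a touched state. If it is $B\setminus M$ for a large $B$, Lemma 7 says which states move. Otherwise it lies entirely in $V$, and we apply Lemma 9 to each of its classes. If two classes have more than $K$ states, then (T1) fails for $(b,t+1)$. If not, the counts and the least states of the classes determine the heir.

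We now know $M(b,t+1)\subseteq V$ and its division into blocks. Lemma 9 tests (T1) and lists the states, which we sort by counting smaller states. Conditions (T2) and (T3) are tested directly. ∎

#### 4.2.5 Jumps

A *template* describes a possible continuation from $(b,t)$. It consists of the following.

1. A list of at most $5k$ *pointers*. A pointer is either an index into the sorted list $M(b,t)$, or an earlier pointer followed by one hop. It denotes a state.
2. A number $j\le k$ and, for each $1\le i\le j$, an *offset* $o_i\in\{1,\dots,k\}$ and a *parent* $p_i\in\{0,\dots,i-1\}$. The parents define a forest, in which 0 means no parent.
3. For each $i$, a set $Y_i$ in one of two forms. The *list form* is a list of pointers to its states. The *rank form* is a pointer, a number $x\le K$ and a subset of $\{1,\dots,x\}$. Here the pointer selects a block of $\pi_t$, which must have $x$ states, and the subset selects states of that block by rank.

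A $y$-element subset in rank form is encoded by $y$ and an index of $\lceil\log\binom xy\rceil$ bits. Every other number, including the length of each list, takes $O(\lambda)$ bits.

Let $X_i$ be the union of $Y_i$ and the sets $Y_{i'}$ of all descendants $i'$ of $i$. The template claims that $X_i$ is a new block of round $t+o_i$. Its *span* is the largest offset, or 0 if $j=0$.

Put $\sigma_0=\sigma(b,t)$. For each $o\ge1$ up to the span, the template proposes a summary $\sigma_o$ on the set $M(b,t)\cup\bigcup_{o_i\le o}X_i$. Two states share a block of $\sigma_o$ when both of the following hold:

- they share a block of $\sigma_0$, or both lie outside $M(b,t)$;
- they belong to the same sets $X_i$ with $o_i\le o$.

The template is *accepted* if all its parts are defined, each proposed set satisfies (T1)–(T3), and for each $o$ the fast step maps $\sigma_{o-1}$ to $\sigma_o$.

A jump tests all templates of at most $c_0k\lambda$ bits, where $c_0$ is the constant of Lemma 13 below. It takes an accepted template of maximum span $o$, and returns $t^*=t+o$ and $\sigma_o$. The empty template is always accepted.

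**Lemma 11.** After $h^{O(1)}$ preprocessing time, every jump takes constant time.

*Proof.* There are $D^{O(k)}$ codes. During preprocessing, one processor decodes each of them in $h^{O(1)}$ time. It writes out the subsets and the descendant relation. It also unfolds each pointer into an index and a string of at most $5k$ hops.

During a jump, each template has its own team. Every pointer is evaluated by one lookup in the walk table. A block of $\pi_t$ with at most $K$ states is either in $\sigma_0$, or equals $B\setminus M(b,t)$ with $B\in\pi_b$ and $|B|\le2K$. So Lemma 9 evaluates the rank forms or rejects them. Fixed formulas and Lemma 9 then give all proposed summaries.

The at most $k$ fast steps run simultaneously. A fast step has a fixed number of instructions and its own workspace, so running it on a false summary does no harm. Finally, Fact 1(c) and an election select the template. ∎

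### 4.3 Correctness

**Lemma 12.** Algorithm 2 solves BCRP.

*Proof.* For an accepted template, induction on $o$ and Lemma 10 show that $(b,t+o)$ is tame and $\sigma_o=\sigma(b,t+o)$. Hence all three operations maintain the true checkpoint and summary.

Line 7 returns only if $\pi_{t+1}=\pi_t$. At line 2 we always have $t=b+1$, so line 10 is reached only if $\pi_{b+1}=\pi_b$. In both cases the output solves BCRP. Each repetition of either loop increases $t$, and one of these tests succeeds once the sequence is constant. ∎

### 4.4 Complexity analysis

We measure progress by a potential. Let $\varphi(x)=\log x$ for $x\le K$, and $\varphi(x)=2\lambda$ for $x>K$. Define
$$\Phi(\pi)=\lambda\,(n-|\pi|)+\sum_{B\in\pi}|B|\,\varphi(|B|).$$
Since $\log K\le\lambda$, the function $\varphi$ is non-decreasing. Thus refinement never increases the contribution of a state to the sum, and $0\le\Phi\le3n\lambda$.

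The central lemma bounds the length of a description by the drop in potential.

**Lemma 13.** There is an absolute constant $c_0$ with the following property. Suppose $b<t<t'$, the pair $(b,t')$ is tame, $\pi_{t'}\ne\pi_{t'-1}$, and $\Phi(\pi_t)-\Phi(\pi_{t'})\le k\lambda$. Then some template of span $t'-t$ and at most $c_0k\lambda$ bits is accepted at $(b,t)$.

*Proof.* Let $X_1,\dots,X_j$ be the new blocks of rounds $t+1,\dots,t'$, in order of creation. Each lowers the first term of $\Phi$ by $\lambda$, and each of these rounds creates at least one. So $t'-t\le j\le k$.

Let $t+o_i$ be the round that creates $X_i$. Let $p_i$ be the largest $i'<i$ with $X_i\subset X_{i'}$, or 0 if there is none. Put
$$Y_i=X_i\setminus\bigcup_{i'>i}X_{i'}.$$
The sets $Y_i$ are distinct blocks of $\pi_{t'}$, and the forest recovers each $X_i$ from them.

Two states of a block of $\pi_t$ are separated by round $t+o$ exactly when some $X_i$ with $o_i\le o$ contains just one of them. Two states in a common $X_i$ share a block of $\pi_t$. So a template with these data proposes the true summaries and is accepted. It remains to encode the sets $Y_i$.

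*Encoding the sets.* Let $B_i$ be the block of $\pi_t$ containing $Y_i$. Then $|Y_i|\le|B_i|/2$, and $|Y_i|\le K$ by (T1). We will *name* certain states, meaning that we supply pointers to them.

If $|B_i|>K$, use the list form and name every state of $Y_i$. The contribution of each such state to $\Phi$ drops by at least $2\lambda-\log K\ge\lambda$.

If $|B_i|\le K$, use the rank form and name one state of $Y_i$. With $x=|B_i|$ and $y=|Y_i|\le x/2$, we have
$$\log\binom xy\le y\log\frac{\mathrm e\,x}y\le3y\log\frac xy.$$
This is three times the drop in the contribution of the states of $Y_i$.

Hence the subset indices take $O(k\lambda)$ bits together. Also, at most $k$ states are named. Each accounts for a separate drop of at least $\lambda$: its own contribution in list form, or the new block $X_i$ in rank form.

*Counting units.* Call a unit *active* if it meets $M(b,t')$. Call it *fresh* if it is active and does not meet $M(b,t)$. We claim that every fresh unit $U$ contains a named state.

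Take $s\in U\cap M(b,t')$. Then $s\in Y_i$ for some $i$. If $|B_i|>K$, then $s$ is named. Otherwise, since $s\notin M(b,t)$, we have $B_i=B\setminus M(b,t)$ for some $B\in\pi_b$, and $|B|\le2K\le G$. So $U=B\supseteq Y_i$, which contains a named state. This proves the claim, and there are at most $k$ fresh units.

*Constructing the pointers.* A state in an active unit that is not fresh needs at most two pointers: an index into $M(b,t)$ and a hop within the unit. Once some pointer leads into a fresh unit, any state of that unit needs one more.

Treat the fresh units in order of the first round in which one of their states moves. Suppose that for $U$ this is round $\tau+1$, where $t\le\tau<t'$. The pair $(b,\tau)$ is tame. By Lemma 7, some state of $U$ has a transition to a state $v\in M(b,\tau)$. The unit of $v$ is active, and it is either not fresh or already treated. So at most two additional pointers give $v$. By (T2), one hop from $v$ leads into $U$.

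This uses at most $3k$ pointers, and the named states need at most $2k$ more. All the walks stay in active units, so they are valid by (T3).

Apart from the subset indices, the template now consists of $O(k)$ numbers of $O(\lambda)$ bits each. ∎

**Lemma 14.** Algorithm 2 performs $O(n/(kh^2))$ slow steps.

*Proof.* Let $b_0<b_1<\cdots$ be the checkpoints. Line 9 is reached only when $(b,t+1)$ is not tame. So no pair $(b_i,b_{i+1}+1)$ is tame. Each round belongs to at most two of the intervals $b_i+1,\dots,b_{i+1}+1$. We count these intervals by the condition that fails.

If (T1) fails, the interval contains more than $K$ moves. There are at most $n\log n$ moves in all.

If (T2) fails, a state with more than $dK$ incoming transitions moves in the interval. There are at most $n/K$ such states, and each moves at most $\log n$ times.

If (T3) fails, then within the interval a heavy state moves, or a block of at most $G$ states containing a heavy state splits. A heavy state takes part in at most $\log n+G\le2G$ such events. There are at most $nd/G^2$ heavy states, and hence at most $2nd/G\le n/K$ events.

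The number of intervals is therefore $O((n\log n)/K)=O(n/(kh^2))$. ∎

**Theorem 2.** For every integer $k\ge1$, BCRP can be solved deterministically in $O(n/k+(k\log N)^{O(1)})$ time on an arbitrary CRCW PRAM with
$$P=(dk\log N)^{O(k)}\,2^{O(\sqrt{\log N})}$$
processors and $O(nP)$ space.

*Proof.* Consider an iteration of the inner loop that starts at $t$, jumps to $t^*$ and reaches line 8. Then $(b,t^*+1)$ is tame and $\pi_{t^*+1}\ne\pi_{t^*}$. The jump chose a template of maximum span, so Lemma 13 implies
$$\Phi(\pi_t)-\Phi(\pi_{t^*+1})>k\lambda.$$
There are thus at most $3n/k$ such iterations. Every other iteration is followed by a slow step or by termination. Each iteration takes constant time by Lemmas 10 and 11, as does the test at line 3.

By Lemmas 8 and 14, line 1 and the slow steps take $O(n/k+h^2+nD^{O(k)}/P)$ time. For large enough $c$, the last term is $O(n/k)$. The remaining preprocessing takes $h^{O(1)}$ time.

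The processor bound follows from $D=9d^2h^{12}$ and $h^{1/3}\le\max(k,\lceil\log N\rceil^{1/2})$. The walk table and all counters ever created occupy $nD^{O(k)}$ cells, and the workspaces occupy $O(P)$ cells. ∎

**Theorem 3.** For every fixed $0<\varepsilon\le1$, BCRP can be solved deterministically in time
$$O\Big(n\cdot\min\Big\{1,\frac{\log(d\log n)}{\log n}\Big\}+\log^2|Act|\Big)$$
on an arbitrary CRCW PRAM with $O(\min\{N,\,n^\varepsilon+d\log N\})$ processors and $O(m+n^{1+\varepsilon})$ space.

*Proof.* Let $k=\lfloor\gamma\log n/\log(d\log n)\rfloor$ for a small constant $0<\gamma\le1$.

If $k\ge1$, then $d\le n$, so $\log N\le2\log n$ and $dk\log N\le(d\log n)^3$. Theorem 2 then uses $n^{O(\gamma)}2^{O(\sqrt{\log n})}$ processors, which is $O(n^\varepsilon)$ for small enough $\gamma$. Its time is $O(n/k)=O(n\log(d\log n)/\log n)$.

If $k=0$, then $\log(d\log n)/\log n>\gamma$. Theorem 1 with $P=\min(N,\lceil d\log N\rceil)$ gives time $O(n+\log^2|Act|)$, as required. ∎

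## 5 Related work

The closest earlier work is that of Martens et al. [16, 17], from which we take the mark vectors and the use of elections. Rajasekaran and Lee [22] parallelised the Paige–Tarjan algorithm in $O(n\log n)$ time on $(m/n)\log n$ processors without concurrent writes. For $n\le m\le n^{O(1)}$, Theorem 1 saves a factor $\log n$ on that many processors, using concurrent writes. Kułakowski [13] combines the signatures of Blom and Orzan [2] with the rule of processing all parts but the largest. He reports a concurrent time of $O(n\log\beta)$ for maximum out-degree $\beta$. Our slow step uses the same combination.

The halving argument is due to Hopcroft [9], and the counters to Paige and Tarjan [20]. Valmari [23] obtained the sequential $O(m\log n)$ bound with labels. The saving from removing duplicates during a merge sort is known from multiset sorting [19].

The lower bound of Groote, Martens and de Vink [8] counts refinement steps that are justified by the current partition alone. A jump can cover many such steps, so the bound does not apply to Algorithm 2. Polylogarithmic time was already known for deterministic systems [3, 11]. For deterministic automata, Martens and Wijs [18] also use precomputed paths to accelerate refinement on particular inputs.

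Trying all possible continuations in parallel is an old technique. General speed-ups of sequential machines were given by Dymond and Tompa [5] and by Mak [15], with superpolynomially many processors. Our contribution here is Lemma 13, together with the data structures that allow a template to be evaluated in constant time. They reduce the description of tame rounds to an amortised $O(\log(dk\log N))$ bits per state, which makes polynomially many processors sufficient on sparse systems.

## 6 Conclusion

Strong bisimilarity can be computed in $o(n)$ time on $O(n^\varepsilon)$ processors whenever $m\le n^{1+o(1)}$. At every density, it can be computed in $O(n+\log^2|Act|)$ time with $O(N\log N)$ work. These are asymptotic results. The constants of Algorithm 2 are large, and neither algorithm has been implemented.

Two questions remain. The first is whether polynomially many processors allow $o(n)$ time on dense systems, where a single hop already costs $\Theta(\log n)$ bits. The second, raised in [14] and repeated in [16], asks for time $O(n^{1-\delta})$ with a fixed $\delta>0$. For small $\delta$ and $m\le n^{O(1)}$, Theorem 2 with $k=\lceil n^\delta\rceil$ reaches this time on $2^{O(n^\delta\log n)}$ processors. We do not obtain it with polynomially many.
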